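# Popular matchings with few blocking edges: the limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bipartite graph with strict preferences, a matching is popular if no other matching beats it in a majority vote of the vertices. Schlotter and Cseh proved that it is NP-hard to decide whether some maximum-size popular matching has only one blocking edge. We determine how far this result can be strengthened. A popular matching on $n$ vertices has at most $n^2/16$ blocking edges. We show that it is NP-hard to tell whether the best maximum-size popular matching has one blocking edge or more than $(1/16-\varepsilon)n^2$.

The answer changes when a perfect popular matching exists. For this case we give a deterministic polynomial-time $O(n^2/\log n)$-approximation, and we rule out the ratio $n^2/(\log n)^{1+\varepsilon}$ under the Satisfiability Hypothesis. If, in addition, one side has a master list, then the ratio $2n$ is achievable, whereas $n^{1-\varepsilon}$ is NP-hard.

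## 1 Introduction

An instance of the marriage problem is a bipartite graph whose vertices rank their neighbors. An edge *blocks* a matching if both of its endpoints would rather be together than keep their assignments. Matchings without blocking edges are *stable*, and they always exist [9]. They can, however, be small or have low utility. One remedy is to ask only for a *popular* matching [10], that is, one that no other matching defeats when the vertices vote.

Popular matchings may have many blocking edges, so it is natural to look for one that has high utility and is nearly stable. Schlotter and Cseh [18] initiated the study of this problem. They proved it NP-hard with a budget of one blocking edge, both when we ask for a prescribed edge and when we ask for a perfect matching. Without the budget, both tasks are easy [5, 13].

Their theorems separate one blocking edge from two, which leaves room for useful algorithms. If a solution with one blocking edge exists, can we find one with ten, or with $n$? Can we beat the guarantee of an algorithm that ignores blocking edges altogether? We show that in general we cannot, not even by a constant factor. For perfect matchings we can, but under a complexity hypothesis the gain is essentially limited to a factor of $\log n$.

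### 1.1 Related work

**Popular matchings.** A maximum-size popular matching can be found in polynomial time [13], and so can a popular matching containing a given edge, if there is one [5]. Maximizing a general utility is NP-hard [8], but is tractable over the subclass of dominant matchings [5]. Our hardness proofs start from the chains of cyclic gadgets in [18], which are related to those in [4]. They also exploit the difference between zero and non-zero dual values, as in [8].

**Almost stable matchings.** Without popularity, minimizing the number of blocking edges of a maximum matching is NP-hard to approximate within $n^{1-\varepsilon}$ [3, 12]. Similar results hold with forced and forbidden edges [6], and parameterized hardness is shown in [11]. These problems are polynomial for every fixed budget, so they have no hard gap that starts at one blocking edge.

**Bounded instability.** With a master list and positive costs on blocking edges, the problem of [18] is polynomial for every fixed budget, but W[1]-hard in the budget. Schlotter [17] extended the algorithm to profiles close to a master list. We know of no earlier approximation results for this problem beyond the lower bound of 2 implicit in [18].

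### 1.2 Our results and structure of the paper

Among maximum-utility popular matchings, we seek one with the fewest blocking edges. Table 1 collects our bounds. Results marked with (⋆) are proved in full in Appendix A.

**Sections 2 and 3.** The ratio $n^2/16$ is trivial for the two utility functions in the hardness results of [18]. Theorem 3 shows that it is optimal, including the constant, unless P = NP. We then consider *saturated* instances, in which every maximum-utility popular matching is a maximum matching. Theorem 4 excludes the ratio $n^2/(\log n)^{1+\varepsilon}$ for them under the Satisfiability Hypothesis (SH).

**Section 4.** For saturated instances we obtain the ratio $O(n^2/r)$ in time $2^{O(r)}$ times a polynomial, for any $r\le n$ (Theorem 6). Under SH this determines the exponent of the logarithm in polynomial time, as well as the trade-off in subexponential time.

**Section 5.** For saturated instances with a master list, we give a $2n$-approximation (Theorem 7) and show that the ratio $n^{1-\varepsilon}$ is NP-hard (Theorem 8).

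## 2 Preliminaries

### 2.1 Model and notation

**Preferences.** Throughout, $G=(A,B;E)$ is bipartite with $n$ vertices, preferences are strict, and logarithms are binary. We write $x\preceq_v y$ if $x=y$ or $v$ prefers $y$ to $x$. A *master list* over $A$ is an ordering of $A$ that induces the preferences of every vertex of $B$.

A vertex $v$ *wants* its neighbor $w$ under a matching $M$ if $v$ is unmatched or prefers $w$ to $M(v)$. An edge blocks $M$ if its endpoints want each other, and $\mathrm{bp}(M)$ is the set of such edges.

**Popularity.** Vertices compare matchings by their partners, and being unmatched is worst. A matching is more popular than another if more vertices prefer it than prefer the other. It is *popular* if no matching is more popular. A popular matching is *dominant* if it is more popular than every larger matching.

The *weight* $\mathrm{wt}_M(e)$ is $0$ for $e\in M$. For $e\notin M$ it is $2$, $0$ or $-2$, according to whether both, one or neither of the endpoints wants the other. A *witness* for $M$ gives each vertex a *level* $\lambda(v)\in\{-1,0,1\}$ so that

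- **(w1)** partners in $M$ have equal levels, and unmatched vertices have level $0$;
- **(w2)** $\lambda(a)-\lambda(b)\ge \mathrm{wt}_M(a,b)$ for every edge with $a\in A$ and $b\in B$.

Witnesses originate in [15]. The following facts are collected in [4, Section 2], where the signs on $B$ are reversed.

**Proposition 1.**

1. *A matching is popular if and only if it has a witness. A stable matching has the witness $\lambda\equiv0$.*
2. *An edge at which (w2) is strict, for some popular matching and witness, belongs to no popular matching.*
3. *Every popular matching covers all vertices covered by a stable matching.*

**Complexity.** We use the *Satisfiability Hypothesis* of Stearns and Hunt [19] in the following form: there is no $\gamma<1$ for which 3-SAT with $m$ clauses can be decided in time $2^{O(m^\gamma)}$. We do not assume the stronger Exponential Time Hypothesis; see [16] on its recent refutation and on SH as a replacement.

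Let $\mathrm{unsat}(\varphi)$ be the least number of clauses of $\varphi$ falsified by an assignment. We need Dinur's quasilinear PCP theorem [7]. For some constant $\delta>0$, it transforms a 3-CNF formula with $m_0$ clauses, in polynomial time, into a 3-CNF formula $\varphi$ with $m\le m_0(\log m_0)^{O(1)}$ clauses. If the input is satisfiable, then so is $\varphi$; otherwise $\mathrm{unsat}(\varphi)\ge\delta m$.

### 2.2 Problem definitions and initial results

> **Least Unstable Popular Matching**
>
> *Input:* A bipartite graph $G$ with strict preferences, and utilities $\omega:E\to\mathbb N$.
>
> *Task:* Among the popular matchings of maximum utility, find one with the fewest blocking edges.

We call the maximum-utility popular matchings *candidates*, and denote the optimum by $\mathrm{opt}$. A $\rho$-approximation returns a candidate with at most $\rho\cdot\mathrm{opt}$ blocking edges. A utility function is *single-edge* if it is $1$ on one edge and $0$ elsewhere.

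**Observation 2.** *A popular matching has at most $n^2/16$ blocking edges.*

*Proof.* Fix a witness. Every blocking edge joins a vertex of $A$ at level $1$ to a vertex of $B$ at level $-1$. By (w1), all vertices of these two kinds are matched, and no two are matched together. So there are at most $n/2$ of them, and they span at most $(n/4)^2$ edges. ∎

A maximum-utility stable matching can be found in polynomial time [14], and it is a candidate exactly when $\mathrm{opt}=0$. Thus the ratio $n^2/16$ is achievable whenever some candidate can be computed. This includes $\omega\equiv1$ and single-edge utilities.

An instance is *saturated* if every candidate is a maximum matching of $G$. This holds if $\omega\equiv 1$ and some popular matching covers $A$ or $B$. It also holds for every $\omega$ if $G$ is complete bipartite, since popular matchings are maximal.

## 3 Hardness results

Our first theorem shows that the trivial guarantee cannot be improved, even for instances that only just fail to be saturated.

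**Theorem 3 (⋆).** *For every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}>(1/16-\varepsilon)n^2$, even if*

- *a maximum-size popular matching has one more edge than a stable matching and leaves only one vertex of each side unmatched, and*
- *either (a) $\omega\equiv1$, or (b) $\omega$ is single-edge.*

For saturated instances we prove a smaller gap. Section 4 explains why it has to be smaller.

**Theorem 4 (⋆).** *For every $\varepsilon>0$, Least Unstable Popular Matching has*

1. *no polynomial-time $n^{2-\varepsilon}$-approximation, unless P = NP;*
2. *no polynomial-time $n^2/(\log n)^{1+\varepsilon}$-approximation, under SH;*
3. *no $O(n^{2-\beta})$-approximation in time $2^{O(n^{\beta-\varepsilon})}$ for any fixed $\beta\in(\varepsilon,1]$, under SH.*

*This holds even if either (a) $\omega\equiv1$ and a perfect popular matching exists, or (b) $G$ is complete bipartite and $\omega$ is single-edge.*

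The yes-instances behind both theorems have $\mathrm{opt}=1$. Gaps of this size require superlinearly many edges, so the degree bound of [18] cannot be retained. We also do not retain its single-peaked and single-crossing preferences.

*Proof sketch.* Literals and truth values are represented by cycles of length $2L$, each of which can be on or off. One blocking edge forces two vertices to different levels. This in turn forces some cycle to be on for each clause and for each variable. A literal and a truth value that contradict each other create $L^2$ blocking edges if both are on. We obtain $\mathrm{opt}=1+L^2\,\mathrm{unsat}(\varphi)$, which gives Theorem 4.

For Theorem 3, two vertices that are never matched keep the witness of a satisfying assignment at levels $0$ and $1$ on the cycles. A single contradiction pushes a cycle to level $-1$. This level spreads to a large set of 4-cycles and turns all of them on, creating almost $n^2/16$ blocking edges. ∎

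## 4 An algorithm for saturated instances

A non-blocking edge has an endpoint that does not want the other. Our plan is to guess such an endpoint for most edges. For $F\subseteq E$, let
$$\Phi_F(M)=|\{(a,b)\in F: a\text{ wants }b\}|+|\{(a,b)\in E\setminus F: b\text{ wants }a\}|.$$
Then $|\mathrm{bp}(M)|\le\Phi_F(M)$ for every $F$.

**Lemma 5.** *In a saturated instance, a candidate minimizing $\Phi_F$ can be found in polynomial time.*

*Proof.* We have $\Phi_F(M)=|E|-w_F(M)$, where
$$w_F(a,b)=|\{(a,b')\in F:b'\preceq_a b\}|+|\{(a',b)\in E\setminus F:a'\preceq_b a\}|.$$
Candidates are maximum matchings, hence dominant. So they are exactly the maximum-utility dominant matchings. Since $0\le w_F(M)\le|E|$, it suffices to maximize $(|E|+1)\omega+w_F$ over dominant matchings. Linear optimization over dominant matchings takes polynomial time [5]. ∎

**Our algorithm.** Suppose that $a$ wants $b$ and $(a,b)$ does not block. Then $b$ wants nobody it ranks at or below $a$. We collect such information from a small sample of vertices, in the spirit of exhaustive sampling [2]. Guessing their partners would cost $\log n$ bits each. Instead we guess roughly how much *new* information each provides, which costs $O(1)$ bits on average.

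Let $r=2^J\le n$ and $q=\lceil n/r\rceil$. Let $p$ be the power of two with $2n\le p<4n$. Add isolated vertices to $A$ until $|A|=p$, keeping $n$ for the original number of vertices. Identify $A$ with the field $\mathbb F_p$, and fix distinct $\xi_1,\dots,\xi_{2r-1}\in\mathbb F_p$.

> **Algorithm 1.** For every polynomial $f$ of degree at most $3$ over $\mathbb F_p$, and every sequence of non-negative integers $g_1,\dots,g_{2r-1}$ with $\prod_i(1+g_i)\le2^{72r}$:
>
> 1. Set $F:=E$.
> 2. For $i=1,\dots,2r-1$, let $a_i=f(\xi_i)$. Pick the $g_iq$ edges of $F$ at $a_i$ that $a_i$ likes most, or all of them if there are fewer. For each picked edge $(a_i,b)$, delete from $F$ all edges $(a,b)$ with $a\preceq_b a_i$.
> 3. Compute a candidate minimizing $\Phi_F$.
>
> Return the computed candidate with the fewest blocking edges.

**Theorem 6.** *Given a saturated instance $I$ and an integer $1\le r\le n$, a candidate with $O(r\cdot\mathrm{opt}+n^2/r)$ blocking edges can be found deterministically in time $2^{O(r)}|I|^{O(1)}$. Hence saturated instances admit*

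- *an $O(n^2/\log n)$-approximation in polynomial time, and*
- *an $O(n^{2-\beta})$-approximation in time $2^{O(n^\beta)}|I|^{O(1)}$, for every $0<\beta\le1$.*

*Proof.* Round $r$ down to a power of two and run Algorithm 1. The number of sequences with product at most $X$ is at most
$$X^2\sum_g\prod_i(1+g_i)^{-2}\le X^2\,2^{2r}.$$
So there are at most $p^4\,2^{146r}$ iterations, and they can be listed by backtracking.

Fix an optimal candidate $M$. It suffices to find an iteration with $\Phi_F(M)=O(r\cdot\mathrm{opt}+n^2/r)$. Choose $f$ uniformly at random, so that the $a_i$ are uniform and 4-wise independent (see [1]). Let $d_i$ count the edges $(a_i,b)$ in $F$ at the start of step $i$ such that $a_i$ wants $b$ under $M$. Take $g_i=\lfloor d_i/q\rfloor$.

The neighbors wanted by $a_i$ form an initial segment of its list. Thus $a_i$ wants the other endpoint of every picked edge, and at most $q-1$ of its wanted edges remain in $F$ after step $i$.

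**The sample is well spread.** For $0\le j\le J$, *phase $j$* consists of the steps $2^j\le i<2^{j+1}$. For $U\subseteq A$, let $N_j(U)$ count the steps of phase $j$ with $a_i\in U$, and put $\mu_j(U)=2^j|U|/p$.

Fix $j$ and $b\in B$. Order $A$ so that the vertices wanting $b$ come first, from $b$'s most preferred downwards. For $0\le h\le j$, let $U_h$ be the prefix with $\mu_j(U_h)=2^h$. Define
$$Y_h=N_j(U_h)-2^h,\qquad D_{j,b}=\sum_{h=0}^{j}Y_h^4/8^h .$$
By 4-wise independence, $\mathbb E[Y_h^4]\le2^h+3\cdot4^h\le4\cdot4^h$. Hence $\mathbb E[D_{j,b}]\le8$.

If $|Y_h|\ge2^{h-1}$, then $|Y_h|\le8Y_h^4/8^h$. So in all cases $|Y_h|\le2^{h-1}+8D_{j,b}$. Now compare an arbitrary prefix $U$ with the smallest $U_h$ containing it and, if $\mu_j(U)\ge1$, with the largest $U_h$ contained in it. This gives, for all prefixes simultaneously,
$$N_j(U)\le3\mu_j(U)+2+8D_{j,b},\qquad \mu_j(U)\le4N_j(U)+1+32D_{j,b}.\tag{1}$$

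**The guesses are short.** Let $R_{j,b}$ be the set of vertices $a$ that want $b$ and have $(a,b)\in F$ after phase $j$. By the deletion rule, it is a prefix of the order defined for $b$. Moreover, $\sum_bN_j(R_{j,b})\le2^j(q-1)\le n$. The second inequality in (1) therefore gives
$$\mathbb E\sum_b\mu_j(R_{j,b})\le261n.\tag{2}$$

The sum of the $d_i$ over phase $j+1$ is at most $\sum_bN_{j+1}(R_{j,b})$. By (1), (2) and $\mu_{j+1}=2\mu_j$, its expectation is at most $1632n$. The same bound holds trivially for phase $0$. As $q\ge n/r$, the $g_i$ of each phase have expected sum at most $1632r$. By concavity,
$$\mathbb E\sum_i\log(1+g_i)\le\sum_{j=0}^J2^j\log\Big(1+\frac{1632r}{2^j}\Big)\le\sum_{j=0}^J2^j(11+J-j)\le24r.\tag{3}$$

**The final set is good.** The first term of $\Phi_F(M)$ equals $\sum_b|R_{J,b}|$. By (2), its expectation is at most $261np/r\le1044n^2/r$.

Consider an edge $(a,b)$ counted in the second term. It was deleted because of some $a_i$ that wants $b$ and satisfies $a\preceq_ba_i$. Since $b$ wants $a$, it also wants $a_i$, so $(a_i,b)$ blocks $M$. The expected number of pairs $(i,b)$ for which $(a_i,b)$ blocks is at most $2r\cdot\mathrm{opt}/p$, and each accounts for at most $n$ edges. Hence
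$$\mathbb E[\Phi_F(M)]\le r\cdot\mathrm{opt}+1044n^2/r.\tag{4}$$

By Markov's inequality, for some $f$ neither of the random quantities in (3) and (4) exceeds three times its bound. Algorithm 1 tries this $f$ together with its sequence $g$. This proves the first claim.

The case $\mathrm{opt}=0$ is solved by a maximum-utility stable matching. Otherwise the ratio is $O(r+n^2/r)=O(n^2/r)$, and we take $r=\lceil\log n\rceil$ or $r=\lceil n^\beta\rceil$. ∎

Popularity entered the main argument only through Lemma 5. The bound $O(r\cdot\mathrm{opt}+n^2/r)$ therefore holds for any family of bipartite matchings over which linear functions can be optimized in polynomial time.

## 5 Preferences admitting a master list

With a master list, a single set $F$ gives a much better ratio.

**Theorem 7.** *Saturated instances with a master list over $A$ admit a polynomial-time $2|A|$-approximation.*

*Proof.* Let $a_1,a_2,\dots$ be the master list, best first, and let $M_s$ be a stable matching. For a matching $M$, let $T_i(M)$ be the set of partners of $a_1,\dots,a_{i-1}$. If no blocking edge of $M$ meets $a_i$, then $M$ gives $a_i$ its best neighbor outside $T_i(M)$, or leaves it unmatched if there is none.

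Let $M$ be an optimal candidate. We claim that $T_i(M)\setminus T_i(M_s)$ and $T_i(M_s)\setminus T_i(M)$ both have size at most $\mathrm{opt}$. They are empty for $i=1$, and each grows by at most one per step. So it suffices to show that neither size grows at a vertex $a_i$ met by no blocking edge of $M$.

This is clear if $a_i$ has the same assignment in both matchings. Otherwise suppose that it prefers $b=M(a_i)$; the other case is symmetric. Then $b\in T_i(M_s)\setminus T_i(M)$, and adding $b$ to $T_i(M)$ shrinks this difference by one. Adding $M_s(a_i)$, if it exists, to $T_i(M_s)$ either restores that size or shrinks the other difference. The claim follows.

Let $F=\{(a_i,b)\in E:b\notin T_i(M_s)\}$, and consider an edge $(a_i,b)$ counted by $\Phi_F(M)$.

- If it is in $F$, then either it blocks $M$ or $b\in T_i(M)\setminus T_i(M_s)$.
- If it is not in $F$, then $b\in T_i(M_s)\setminus T_i(M)$.

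Hence $\Phi_F(M)\le\mathrm{opt}+2(|A|-1)\,\mathrm{opt}$, and Lemma 5 finishes the proof. ∎

The linear ratio is nearly optimal. The proof lengthens the paths in the selection gadget of [18] and joins contradicting paths by a matching.

**Theorem 8 (⋆).** *For every $\varepsilon>0$, Least Unstable Popular Matching has no polynomial-time $n^{1-\varepsilon}$-approximation unless P = NP, and no polynomial-time $n/(\log n)^{1+\varepsilon}$-approximation under SH, even if*

- *there are master lists over both sides, and*
- *$\omega\equiv1$ and a perfect popular matching exists.*

## 6 Conclusion

The hardness of one blocking edge extends to almost the largest gap that a popular matching can have. Saturation allows us to save a logarithmic factor, and a master list then brings the ratio down to linear.

| Instances | Achievable ratio | Excluded if P ≠ NP | Excluded under SH |
|---|---|---|---|
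| $\omega\equiv1$ or single-edge | $n^2/16$ | $(1/16-\varepsilon)n^2$ | $(1/16-\varepsilon)n^2$ |
| saturated | $O(n^2/\log n)$ | $n^{2-\varepsilon}$ | $n^2/(\log n)^{1+\varepsilon}$ |
| saturated, master list | $2n$ | $n^{1-\varepsilon}$ | $n/(\log n)^{1+\varepsilon}$ |

**Table 1.** Polynomial-time approximability for bipartite instances with strict preferences.

Two questions about master lists remain open. Can a logarithmic factor be saved in Theorem 7? And is a linear ratio achievable for $\omega\equiv1$ without saturation?

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
2. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
3. P. Biró, D. Manlove, S. Mittal. Size versus stability in the marriage problem. *Theor. Comput. Sci.* 411, 2010.
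4. Á. Cseh, Y. Faenza, T. Kavitha, V. Powers. Understanding popular matchings via stable matchings. *SIAM J. Discrete Math.* 36, 2022. arXiv:1811.06897.
5. Á. Cseh, T. Kavitha. Popular edges and dominant matchings. *Math. Program.* 172, 2018.
6. Á. Cseh, D. Manlove. Stable marriage and roommates problems with restricted edges: complexity and approximability. *Discrete Optim.* 20, 2016.
7. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
8. Y. Faenza, T. Kavitha, V. Powers, X. Zhang. Popular matchings and limits to tractability. *SODA* 2019.
9. D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 1962.
10. P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science* 20, 1975.
11. S. Gupta, P. Jain, S. Roy, S. Saurabh, M. Zehavi. On the (parameterized) complexity of almost stable marriage. *FSTTCS* 2020.
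12. K. Hamada, K. Iwama, S. Miyazaki. An improved approximation lower bound for finding almost stable maximum matchings. *Inf. Process. Lett.* 109, 2009.
13. C.-C. Huang, T. Kavitha. Popular matchings in the stable marriage problem. *Inf. Comput.* 222, 2013.
14. R. Irving, P. Leather, D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *J. ACM* 34, 1987.
15. T. Kavitha, J. Mestre, M. Nasre. Popular mixed matchings. *Theor. Comput. Sci.* 412, 2011.
16. MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
17. I. Schlotter. Recognizing when a preference system is close to admitting a master list. arXiv:2212.03521, 2022.
18. I. Schlotter, Á. Cseh. Maximum-utility popular matchings with bounded instability. arXiv:2205.02189, 2022.
19. R. Stearns, H. Hunt III. Power indices and easier hard problems. *Math. Systems Theory* 23, 1990.

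## Appendix A: Missing proofs

Let $\varphi$ have $m$ clauses, each with exactly three literals, possibly repeated. By adding unused variables, we may assume that it has exactly $3m$ variables.

### A.1 Missing proofs from Section 3

**Construction.** Given integers $L\ge2$ and $K\ge1$, we build a graph $G_1$ for Theorem 4 and a graph $G_2$ for Theorem 3. They consist of the following disjoint gadgets, whose edges we call *inner*.

- A *switch* is a cycle on $a_h\in A$ and $b_h\in B$, for $h\in\mathbb Z_L$. The inner list of $a_h$ is $b_h,b_{h+1}$, and that of $b_h$ is $a_{h-1},a_h$, best first. For a switch $S$, write $a(S)=a_0$ and $b(S)=b_0$.
- The *anchors* are two edges, $P=(a(P),b(P))$ and $Q=(a(Q),b(Q))$.
- The *root* is a path $u',v,u,v'$ with $u,u'\in A$. The vertices $u$ and $v$ rank each other first.
- Only $G_2$ has *squares*, one for each $h\in[K]$. A square is a 4-cycle on $x_h,x'_h\in A$ and $y_h,y'_h\in B$, in which everyone prefers the unprimed neighbor.
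- Only $G_2$ has two more vertices $z\in A$ and $z'\in B$, which have no inner edges.

Clause $j$ has a *chain* of switches $C_{j,1},C_{j,2},C_{j,3}$, one per literal. Variable $i$ has a chain $X_{i,1},X_{i,2}$, one switch per truth value. Each clause switch *conflicts* with the variable switch whose value falsifies its literal.

The remaining edges are *outer*. An endpoint ranks an outer edge above all its inner edges (top), between its two inner edges (middle), or below all its inner edges (bottom). The order within each class is arbitrary. In the table, $C_{j,0}=P$ and $X_{i,0}=Q$.

| Type | Edges $(a,b)$ | Rank at $a$ | Rank at $b$ |
|---|---|---|---|
| link | $(a(C_{j,\ell-1}),b(C_{j,\ell}))$, $\ell\in[3]$ | bottom | middle |
| link | $(a(X_{i,\ell}),b(X_{i,\ell-1}))$, $\ell\in[2]$ | middle | bottom |
| conflict | all $a\in C$, $b\in X$, where clause switch $C$ conflicts with $X$ | middle | middle |
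| rigid | $(a(C_{j,3}),b(Q))$ and $(a(Q),v')$ | bottom | top |
| rigid | $(a(P),b(X_{i,2}))$ | top | bottom |
| rigid, $G_1$ only | $(u',b(P))$ | top | bottom |
| rigid, $G_2$ only | $(z,b(P))$ and $(a(X_{i,\ell}),y_h)$, $\ell\in[2]$ | top | bottom |
| rigid, $G_2$ only | $(x_h,z')$ | bottom | top |
| cross, $G_2$ only | $(x_h,y_{h'})$, $h\ne h'$ | middle | middle |

**Regular matchings.** A matching is *regular* if it uses only inner edges and covers all vertices except possibly $u',v',z,z'$. In such a matching, each switch, each square and the root has two possible states, *on* and *off*:

- a clause switch is on if its $A$-vertices have their worse inner neighbors;
- a variable switch is on if its $B$-vertices have their worse inner neighbors;
- a square is on if $(x_h,y_h)$ is unused, and the root is on if $(u,v)$ is unused.

The weights under a regular matching can be read from the construction:

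- Inner edges have weight $0$, except in the root and the squares when these are on. There $(u,v)$ and $(x_h,y_h)$ have weight $2$, and $(x'_h,y'_h)$ has weight $-2$.
- Rigid edges have weight $0$.
- A link has weight $-2$ if the switch of its middle-ranking endpoint is on, and weight $0$ otherwise.
- A conflict or cross edge has weight $2$, $0$ or $-2$, according to whether two, one or none of its gadgets are on.

By (w1) and (w2), a witness is constant on any alternating cycle whose edges all have weight $0$. So it is constant on each switch and on each square that is off. We write $\lambda(S)$ for the level of a switch or anchor $S$.

A *selection* $\sigma$ picks one switch from each chain. Turn on the root and exactly the selected switches. This defines a matching $M_\sigma$ in $G_1$. In $G_2$ it defines $M_\sigma^{\rm on}$, with all squares on, and $M_\sigma^{\rm off}$, with all squares off.

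The selected variable switches encode an assignment. A selected clause switch conflicts with one of them exactly when its literal is false. Hence
$$\min_\sigma\ (\text{number of conflicting pairs in }\sigma)=\mathrm{unsat}(\varphi).\tag{5}$$

**Lemma 9.** *The matchings $M_\sigma$ and $M^{\rm on}_\sigma$ are popular. If $\sigma$ has no conflicting pair, then $M_\sigma^{\rm off}$ is popular too.*

*Proof.* Let $\theta=-1$ in the first two cases and $\theta=0$ in the third. Define levels as follows.

- The vertices $u,v'$ have level $1$, the vertices $u',v$ have level $-1$, and $z,z'$ have level $0$.
- The anchors have levels $\lambda(P)=\theta$ and $\lambda(Q)=1$.
- In a clause chain, switches before the selected one have level $\theta$, and the rest have level $1$.
- In a variable chain, switches before the selected one have level $1$, and the rest have level $\theta$.
- The vertices $x_h,y'_h$ have level $-\theta$, and $x'_h,y_h$ have level $\theta$.

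Condition (w1) holds, and so does (w2) on inner and cross edges. Every rigid edge $(a,b)$ has $\lambda(a)\ge\lambda(b)$. Every link of weight $0$ joins equal levels, and edges of weight $-2$ impose no condition.

It remains to check a conflict edge $(a,b)$. Both of its levels lie in $\{\theta,1\}$. If its clause switch is on, then $\lambda(a)=1$. If its variable switch is on, then $\lambda(b)=\theta$. This settles the case of weight $0$. Weight $2$ occurs only when $\theta=-1$, and then $\lambda(a)-\lambda(b)=2$. ∎

**Lemma 10.** *Every popular matching $M$ of $G_1$ or $G_2$ is regular.*

*Proof.* Turn off the root and all squares. Then turn on no switch, or all clause switches only, or all variable switches only. None of these three matchings has an edge of weight $2$, so all are stable. Each link, conflict edge and cross edge has weight $-2$ in one of them. By Proposition 1, $M$ avoids these edges and covers all vertices except possibly $u',v',z,z'$. It remains to exclude the rigid edges.

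In $G_1$, the rigid edges at any given switch meet only one of its sides. The other side is matched within the switch. Since the sides have equal size, the whole switch is matched internally. Then $a(P)$ and $b(Q)$ can be covered only by $P$ and $Q$, which excludes the remaining rigid edges.

In $G_2$, the witness of $M^{\rm on}_\sigma$ from Lemma 9 makes (w2) strict at $(z,b(P))$ and at each $(x_h,z')$. So $M$ avoids these edges. It must then cover $b(P)$ by $P$, which excludes the edges $(a(P),b(X_{i,2}))$. The remaining rigid edges meet switches only on the $A$-side, so again all switches are matched internally. Finally, $b(Q)$ must be covered by $Q$. ∎

**Lemma 11.** *If a popular matching of $G_1$ or $G_2$ has the root on, then every chain contains a switch that is on.*

*Proof.* Let $\lambda$ be a witness. Since $(u,v)$ blocks, $\lambda(v')=\lambda(u)=1$ and $\lambda(u')=\lambda(v)=-1$. The rigid edge at $v'$ gives $\lambda(Q)=1$. The rigid edge at $b(P)$ gives $\lambda(P)\le0$; in $G_2$ this uses that $z$ is unmatched.

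If all switches of a chain are off, its links have weight $0$. Then (w2) yields one of
$$\lambda(P)\ge\lambda(C_{j,1})\ge\lambda(C_{j,2})\ge\lambda(C_{j,3})\ge\lambda(Q),\qquad \lambda(P)\ge\lambda(X_{i,2})\ge\lambda(X_{i,1})\ge\lambda(Q).$$
Both contradict $\lambda(P)<\lambda(Q)$. ∎

Let $f^\star=(u,v')$. Take either $\omega\equiv1$ or the single-edge utility of $f^\star$. By Lemmas 9 and 10, the candidates in both graphs are exactly the popular matchings with the root on. All of them are blocked by $(u,v)$.

**Proof of Theorem 3.** Use $G_2$ with $L=2$ and $K=m^2$, so that $n=4K+36m+10$. Candidates leave only $z$ and $z'$ unmatched, and have one more edge than a stable matching.

If $\varphi$ is satisfiable, then (5) gives a selection $\sigma$ without conflicting pairs. The candidate $M^{\rm off}_\sigma$ is blocked only by $(u,v)$, so $\mathrm{opt}=1$.

If $\varphi$ is unsatisfiable, consider any candidate and a witness $\lambda$. By Lemma 11 and (5), two conflicting switches are on. Their conflict edges block, so the variable switch $X$ among them has level $-1$. For every $h$, the rigid edges give
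$$\lambda(y_h)\le\lambda(X)=-1,\qquad\lambda(x_h)\ge\lambda(z')=0.$$
Thus $\lambda$ is constant on no square, and all squares are on. Consequently all $K^2$ edges $(x_h,y_{h'})$ block. As $K^2=(1/16-o(1))n^2$, the theorem follows. ∎

**Proof of Theorem 4.** For variant (a), use $G_1$. Its candidates are perfect, and $n=18mL+8\le22mL$. A candidate is blocked exactly by $(u,v)$ and by $L^2$ edges for each conflicting pair that is on. Lemmas 9 and 11, together with (5), give
$$\mathrm{opt}=1+L^2\,\mathrm{unsat}(\varphi).\tag{6}$$

For variant (b), add all missing edges between $A$ and $B$, ranked below the old ones. Let $u'$ and $v'$ rank each other first among their new neighbors, and use the single-edge utility of $f^\star$.

Adding $(u',v')$ to a stable matching of $G_1$ gives a perfect stable matching of the new graph, under which every other new edge has weight $-2$. By Proposition 1, a popular matching containing $f^\star$ is therefore a perfect matching of $G_1$. It is also popular in the subgraph $G_1$. Conversely, all new edges have weight $-2$ under a candidate of $G_1$, so its witnesses and blocking edges are unchanged. The candidates are thus the same, and (6) still holds.

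It remains to choose $L$. Throughout, we may assume that $m$ is large.

1. Take $L=m^c$ for an integer $c>2/\varepsilon$. If $\varphi$ is unsatisfiable, then $\mathrm{opt}>n^2/(484m^2)>n^{2-\varepsilon}$.
2. First apply Dinur's theorem, so that either $\mathrm{opt}=1$ or $\mathrm{opt}>\delta n^2/(484m)$. Choose $1/(1+\varepsilon)<\gamma<1$ and $L=2^{\lceil m^\gamma\rceil}$. Since $\log n\ge m^\gamma$, the gap exceeds $n^2/(\log n)^{1+\varepsilon}$. Time polynomial in $n$ is $2^{O(m^\gamma)}$.
3. Again apply Dinur's theorem. Choose $\beta-\varepsilon<\gamma<\beta$ and $L=\lceil m^{1/\gamma-1}\rceil$. Then $m=\Theta(n^\gamma)$, so the gap is $\Omega(n^{2-\gamma})$, which outgrows $n^{2-\beta}$. The running time is $2^{O(m^{(\beta-\varepsilon)/\gamma})}$.

In the last two cases the power of $m$ in the exponent is below $1$, and $m\le m_0(\log m_0)^{O(1)}$. The supposed algorithm would therefore contradict SH. ∎

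### A.2 Missing proof from Section 5

**Proof of Theorem 8.** We keep the $4m$ chains, the conflict relation and the selections of Section A.1, but replace switches by paths.

**Construction.** Each chain has its own *terminals* $s\in A$ and $t\in B$. Each member of the chain is a path between them, with its own internal vertices $a_h\in A$ and $b_h\in B$ for $h\in[L]$:
$$\text{clause path: } s,b_1,a_1,b_2,a_2,\dots,b_L,a_L,t;\qquad\text{variable path: } t,a_1,b_1,a_2,b_2,\dots,a_L,b_L,s.$$
For each conflicting pair and each $h\in[L]$, a *conflict edge* joins $a_h$ of the clause path to $b_h$ of the variable path. There are $n=18mL+8m\le26mL$ vertices.

Both master lists sort the internal vertices by increasing $h$ and put the terminals last. Vertices with equal $h$ are ordered subject to the following rules.

- Over $B$, clause paths precede variable paths, and the paths of a chain appear in their given order.
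- Over $A$, variable paths precede clause paths, and the paths of a chain appear in reverse order.

Thus $s$ prefers earlier paths and $t$ prefers later ones. Each endpoint of a conflict edge ranks it between its two path edges.

**Correctness.** Let $M_0$ consist of the edges $(a_h,b_h)$ of all paths. It gives their top choice to all $a_h$ on clause paths, all $b_h$ on variable paths, and all $a_1$ and $b_1$. These vertices meet every edge, so $M_0$ is stable. Conflict edges have weight $-2$ under $M_0$, so no popular matching uses them.

A perfect matching without conflict edges is obtained by augmenting $M_0$ along one path of each chain. It therefore corresponds to a selection. We show that each such matching is popular, using the following levels.

- Every $s$ has level $-1$ and every $t$ has level $1$.
- Internal vertices of paths before the selected one have level $-1$. Those of paths after it have level $1$.
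- On a selected clause path, $b_1$ has level $-1$ and the other internal vertices have level $1$.
- On a selected variable path, $a_1$ has level $1$ and the other internal vertices have level $-1$.

Condition (w1) holds. The edge $(a_1,b_1)$ of a selected path has weight $2$ and level difference $2$. Every other edge between internal vertices of a path has weight $0$ and joins equal levels.

An edge from $s$ to an earlier path, or from $t$ to a later path, has weight $0$ and joins equal levels. The other unused edges at terminals have weight $-2$.

On a conflict edge $(a,b)$, the vertex $a$ wants $b$ exactly when its path is selected, and then $\lambda(a)=1$. Likewise $b$ wants $a$ exactly when its path is selected, and then $\lambda(b)=-1$. So (w2) holds everywhere.

This analysis also identifies the blocking edges: one per chain, and $L$ per selected conflicting pair. By (5),
$$\mathrm{opt}=4m+L\cdot\mathrm{unsat}(\varphi).$$
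The gap between unsatisfiable and satisfiable formulas exceeds the factor $L/(4m)\ge n/(104m^2)$. After Dinur's transformation it exceeds $\delta n/(104m)$. Choosing $L$ as in parts 1 and 2 of the proof of Theorem 4 gives the two claims. ∎
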